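# ON THE COST OF C/F SPLITTING FOR H(div) IN THE GENERALIZED AMG FRAMEWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound on the complexity of algebraic multigrid (AMG) methods that coarsen by C/F splitting and keep the measure of Falgout and Vassilevski bounded. For the lowest-order H(div) problem with $n$ unknowns on a uniform $d$-dimensional mesh, a coarse grid of $n_c$ points forces $(1-o(1))\,n\,(n/n_c)^{d-2}$ nonzeros in the Galerkin matrix, provided the measure and the reach of the smoother stay below a small power of $n$. This is sharp up to a constant. It follows that a full hierarchy with local smoothers and a bounded measure on every level has $\Omega(n\log n)$ nonzeros for H(div) and H(curl) in two dimensions. For H(div) in three dimensions it has $n^{1+\Omega(1)}$ nonzeros if the levels shrink geometrically. With general coarse variables, Jacobi relaxation already gives a bounded measure with $O(n)$ nonzeros.

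**Key words.** algebraic multigrid, compatible relaxation, operator complexity, lower bounds

## 1. Introduction

Classical algebraic multigrid [16] divides the unknowns into C-pts and F-pts and keeps the former as the coarse grid. It pairs this *C/F splitting* with pointwise relaxation. The combination is effective for scalar diffusion, but not for problems in H(curl) and H(div), whose near null-spaces have dimension proportional to the number of unknowns.

With such problems in mind, Falgout and Vassilevski [6] extended AMG theory in two directions, admitting general smoothers and general coarse variables. They introduced a measure that controls two-grid convergence, and showed how to bound it in two steps. One first selects a coarse grid on which Brandt's compatible relaxation [2] is fast, and then builds an interpolation operator that is bounded in energy. The selection algorithm in [6, §5.3] produces a C/F splitting, as do those in [4, 13]. The H(div) example in [6, §6.2], however, uses averages of unknowns. This raises the question of whether the averages are needed once the smoother is good enough.

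Later work gives the exact two-grid rate [7] and shows that optimal interpolation can be written in C/F form, in general as a dense matrix [3]. Successful methods for H(curl) and H(div) combine special smoothers with interpolation that respects the null-space [1, 9, 15]. Closest to our question, Shen, Brannick, Falgout, Kahl, and Schroder [17] observe that selecting coordinates need not preserve discrete gradients, and they use signed averages instead. That observation does not exclude a well-chosen splitting, and we know of no lower bound that does. The classical bounds on fill [10, 12] concern exact elimination. They do not carry over to approximate elimination, because Schur complements of Laplacians have sparse spectral approximations [11].

In this paper, we show that for H(div) no choice of splitting and interpolation avoids the fill of nested dissection. On a uniform mesh, as long as the measure and the reach of the smoother are below a small power of $n$, the coarse matrix satisfies

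$$\operatorname{nnz}(A_c)\ \ge\ (1-o(1))\; n\,(n/n_c)^{d-2}. \tag{1.1}$$

Thus, in two dimensions, coarsening cannot bring the number of nonzeros appreciably below $n$. In three dimensions, the bound *grows* as the coarse grid shrinks. The leading constant in (1.1) does not depend on the measure, and this lets us apply it on $\Omega(\log n)$ levels at once. Hence the recipe of [6] with C/F splittings and local smoothers cannot have bounded operator complexity on the H(div) example of [6], or on the two-dimensional eddy current problem. The smoothers covered include overlapping Schwarz and distributive relaxation.

The bound concerns the measure of [6], with the coarse variables defined by the splitting. For methods that relax only at F-pts, it also follows from two-grid convergence alone. For other methods it need not (Remarks 5.1 and 5.2).

In Section 2, we define the width of a coarse grid and bound it by the measure. In Section 3, we show that a small width breaks the mesh into small clusters. In Section 4, we prove (1.1) by a rank argument along pairs of parallel mesh lines. Section 5 treats hierarchies. Section 6 gives three examples. The first attains the bound. The second has linear complexity with Jacobi relaxation and general coarse variables. The third shows that the obstruction is absent for H(curl) in three dimensions.

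## 2. The Measure and the Width of a Coarse Grid

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|\mathbf v\|_A^2=\langle A\mathbf v,\mathbf v\rangle$. Inequalities between symmetric matrices are in the sense of quadratic forms. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$.

Let $A$ be symmetric positive definite (SPD). A smoother has error propagation $I-M^{-1}A$, with $M+M^T-A$ SPD. Setting $\widetilde M=M(M+M^T-A)^{-1}M^T$, we have

$$\|\mathbf e\|_A^2-\|(I-M^{-1}A)\mathbf e\|_A^2=\langle \widetilde M^{-1}A\mathbf e,A\mathbf e\rangle , \tag{2.1}$$

so $\widetilde M\ge A$. Let $R$ define the coarse variables, and let the interpolation $P$ satisfy $RP=I$. The *measure is at most* $K\ge1$ if

$$\|(I-PR)\mathbf e\|_{\widetilde M}^2\le K\|\mathbf e\|_A^2\quad\text{for all }\mathbf e. \tag{2.2}$$

The two-grid convergence factor is then at most $(1-1/K)^{1/2}$ [6, Theorem 2.2]. The two steps of the recipe correspond to the following conditions.

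**C1:** $\|\mathbf v\|_{\widetilde M}^2\le\mu\|\mathbf v\|_A^2$ whenever $R\mathbf v=0$.

**C2:** $\|PR\mathbf e\|_A^2\le\eta\|\mathbf e\|_A^2$ for all $\mathbf e$.

Together they give (2.2) with $K=\mu\eta$, and (2.2) gives both with $\mu=\eta=K$ [6, Lemma 4.1 and Theorem 4.2]. Compatible relaxation is the test for **C1**.

We now describe the matrices. Let $d\ge2$, and divide the unit cube into $N^d$ *cells* $u\in\{1,\dots,N\}^d$ of side $h=1/N$. The unknowns belong to the $n=dN^{d-1}(N-1)$ interior *faces*. We regard cells as the vertices of a graph, faces as its edges, and vectors in $\mathbb R^n$ as *flows*. Let $B$ be the incidence matrix, so that $B^T\mathbf q$ lists the forward differences of a cell vector $\mathbf q$. We call $B\mathbf v$ the divergence of $\mathbf v$. Our only assumption on the SPD matrix $A$ is

$$B^TB\ \le\ A\ \le\ B^TB+\epsilon I. \tag{2.3}$$

The main example is the lowest-order Raviart–Thomas discretization of

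$$(k^{-1}\chi,\theta)+(\nabla\cdot\chi,\nabla\cdot\theta),\qquad k\ge1, \tag{2.4}$$

with zero normal component on the boundary. With face fluxes as unknowns, $h^d$ times the stiffness matrix is $B^TB+h^2G$, where $0<G\le I$. So (2.3) holds with $\epsilon=h^2$. For $d=2$, a rotation by $90^\circ$ turns (2.4) into the Nédélec discretization of the eddy current problem. Nearly incompressible elasticity on a staggered grid also satisfies (2.3), with $\epsilon$ of the order of the ratio of the Lamé constants.

Through Section 5, $R$ restricts a flow to a set of $n_c$ faces, the C-pts, where $0<n_c<n$. The other faces are F-pts. Let $\mathbf x_i$ be the cell vector with entries $u_i$. Then $\mathbf g_i=B^T\mathbf x_i$ is the uniform unit flow in direction $i$. Define the *width* $w_\star$ of the coarse grid by

$$w_\star^2:=\frac1{N^d}\sum_{i=1}^d\ \max_{R\mathbf v=0,\ \mathbf v\neq0}\frac{\langle\mathbf g_i,\mathbf v\rangle^2}{\|\mathbf v\|_A^2}. \tag{2.5}$$

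The width does not involve the smoother. By the Cauchy–Schwarz inequality, **C1** implies

$$w_\star^2\le\frac{\mu}{N^d}\sum_i\langle\widetilde M^{-1}\mathbf g_i,\mathbf g_i\rangle. \tag{2.6}$$

We bound the right-hand side for local smoothers, in a form that also applies on coarse levels. Distances are measured between centers, in the maximum norm and in units of $h$. Let $\Psi$ have $n$ rows and full column rank, and let $M$ be a smoother for $\Psi^TA\Psi$. On the finest level, $\Psi=I$. We say that $M$ has *reach* $r\ge1$ if one of the following holds.

(a) The matrix $\Psi M^{-1}\Psi^T$ couples no two faces at distance greater than $r$.

(b) The smoother is a sequence of at most $rn$ exact subspace corrections, and $\Psi$ maps each subspace to flows supported in one set of diameter at most $r$.

Case (a) includes Jacobi, polynomial, and additive Schwarz smoothers. Case (b) includes Gauss–Seidel, multiplicative Schwarz, and Hiptmair's smoother, in any ordering. Line smoothers do not have bounded reach.

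**LEMMA 2.1.** *If $M$ has reach $r$, then*

$$\langle\widetilde M^{-1}\Psi^T\mathbf g_i,\Psi^T\mathbf g_i\rangle\le C\,r^{d+3}N^d. \tag{2.7}$$

*Proof.* Denote the left-hand side by $D$. In case (a), put $X=\Psi(M^{-1}+M^{-T})\Psi^T$. Since the smoother is a contraction in energy,

$$\Psi\widetilde M^{-1}\Psi^T\le X\le4\Psi(\Psi^TA\Psi)^{-1}\Psi^T\le4A^{-1}.$$

Hence $T=BXB^T$ satisfies $0\le T\le4I$, and it annihilates constants. The function

$$\varphi(\xi)=\sum_{u,u'}T_{uu'}\cos\big(\xi(u_i-u_i')\big)$$

is a trigonometric polynomial of degree at most $r+1$ with values in $[0,4N^d]$. Bernstein's inequality, applied twice to $\varphi-2N^d$, gives

$$D\le\langle T\mathbf x_i,\mathbf x_i\rangle=\tfrac12\varphi''(0)\le(r+1)^2N^d.$$

In case (b), apply the smoother to the error whose residual is $\Psi^T\mathbf g_i$. Let $\mathbf c_j$ be the successive corrections, multiplied by $\Psi$. By (2.1), $D$ is the total decrease in energy, so

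$$D=\sum_j\|\mathbf c_j\|_A^2\qquad\text{and}\qquad D=2\sum_j\langle\mathbf g_i,\mathbf c_j\rangle-\Big\|\sum_j\mathbf c_j\Big\|_A^2 .$$

The vector $B\mathbf c_j$ has zero sum, and its support has diameter at most $r+1$. Subtracting a constant from $\mathbf x_i$ therefore shows that

$$\langle\mathbf g_i,\mathbf c_j\rangle=\langle\mathbf x_i,B\mathbf c_j\rangle\le(r+2)^{1+d/2}\|\mathbf c_j\|_A .$$

Summing over $j$ and using Cauchy–Schwarz gives $D\le4rn(r+2)^{d+2}$. ∎

## 3. The Geometry of the F-pts

A *cluster* is a connected component of the graph formed by all the cells and the F-pts. Every face between two different clusters is a C-pt. The divergence of a flow supported on F-pts sums to zero over each cluster.

Conversely, suppose that a set $Z$ of cells is connected by F-pts and that $\mathbf a\in\mathbb R^Z$ has zero sum. Then there is a flow $\mathbf v$ on a spanning tree of $Z$ with

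$$R\mathbf v=0,\qquad B\mathbf v=\mathbf a,\qquad\|\mathbf v\|\le|Z|\,\|\mathbf a\|. \tag{3.1}$$

Indeed, each tree edge carries a partial sum of $\mathbf a$, which is at most $|Z|^{1/2}\|\mathbf a\|$ in magnitude.

Large clusters thus permit long-range transport that the coarse variables do not see. The next lemma uses this to show that most cells lie in small clusters.

**LEMMA 3.1.** *Let $0<\delta<1/2$. Let $t$ and $s$ be positive integers with*

$$t\ge2\sqrt d\,w_\star/\delta,\qquad s\ge t^d/\delta,\qquad4d^2s^2\epsilon\le1.$$

*There is a grid of boxes of side $t$ with the following property. Each cluster $U$ with $|U|<s$ has a subset $U^\circ$ contained in one box, and*

$$\sum_{|U|<s}|U^\circ|\ge(1-2\delta)N^d. \tag{3.2}$$

*Proof.* We first divide the cells into *pieces*. A cluster with fewer than $s$ cells is one piece. In any other cluster, root a spanning tree at a leaf and repeatedly detach a minimal subtree with at least $s$ cells. Such a subtree has at most $(2d-1)(s-1)+1$ cells. When fewer than $s$ cells remain, join them to an adjacent detached subtree. The resulting pieces are connected by F-pts and have between $s$ and $2ds$ cells.

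Let $\mathbf a_i$ be $\mathbf x_i$ with its mean on each piece removed. By (3.1) and (2.3), there is a flow $\mathbf v_i$ with $R\mathbf v_i=0$, $B\mathbf v_i=\mathbf a_i$, and $\|\mathbf v_i\|_A^2\le2\|\mathbf a_i\|^2$. Since $\langle\mathbf g_i,\mathbf v_i\rangle=\|\mathbf a_i\|^2$, definition (2.5) gives

$$\sum_i\|\mathbf a_i\|^2\le2w_\star^2N^d.$$

Choose a cell $u$ uniformly at random, and then a cell $u'$ uniformly from the piece containing $u$. The mean of $\sum_i(u_i-u_i')^2$ is $2N^{-d}\sum_i\|\mathbf a_i\|^2\le4w_\star^2$. Hence the mean of $\sum_i|u_i-u_i'|$ is at most $2\sqrt d\,w_\star\le\delta t$.

A randomly shifted grid of side $t$ separates two given cells with probability at most $\sum_i|u_i-u_i'|/t$. So, for some shift, $u$ and $u'$ share a box with probability at least $1-\delta$. Fix this shift, and let $Z^\circ$ be a largest intersection of the piece $Z$ with a box. Then

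$$(1-\delta)N^d\le\sum_Z\sum_{\text{boxes }b}\frac{|Z\cap b|^2}{|Z|}\le\sum_Z|Z^\circ|.$$

The pieces with at least $s$ cells contribute at most $t^dN^d/s\le\delta N^d$ to the last sum. The other pieces are the clusters in (3.2). ∎

## 4. Counting Nonzeros

Let $A_\star$ be the Schur complement of $A$ on the C-pts, so that

$$\|\mathbf y\|_{A_\star}^2=\min_{R\mathbf v=\mathbf y}\|\mathbf v\|_A^2.$$

We consider any symmetric coarse matrix $A_c$ with

$$A_\star\le A_c\le\eta A_\star. \tag{4.1}$$

If $P$ satisfies **C2**, then $A_c=P^TAP$ satisfies (4.1). The results of this section also cover sparsified and other non-Galerkin matrices that satisfy (4.1).

A *line* is a row of $N$ cells parallel to a coordinate axis, together with the $N-1$ faces between them. Each face belongs to exactly one line. For lines $\lambda$ and $\lambda'$, let $A_c[\lambda,\lambda']$ be the block of $A_c$ whose rows are the C-pts of $\lambda$ and whose columns are the C-pts of $\lambda'$.

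The main observation is as follows. If two lines visit the same clusters, then either line can carry a given exchange of mass among those clusters. The two flows are almost the same vector in the $A_c$-norm, so they cannot be $A_c$-orthogonal.

**LEMMA 4.1.** *Assume (4.1), and let $s$ be a positive integer with $25\eta\epsilon s^3<1$. Suppose that $m$ distinct clusters, each with fewer than $s$ cells, meet both of the parallel lines $\lambda$ and $\lambda'$. The lines may coincide. Then*

$$\operatorname{rank}A_c[\lambda,\lambda']\ge m-\lceil N/s\rceil. \tag{4.2}$$

*Proof.* In each of these clusters $U$, choose cells $u_U\in\lambda$ and $u_U'\in\lambda'$. Cut $\lambda$ into $\lceil N/s\rceil$ consecutive segments of $s$ cells, the last possibly shorter. Group the clusters according to the segment containing $u_U$. Let $\mathcal A$ be the space of vectors $\mathbf a=(a_U)$ that sum to zero in each group. Its dimension is at least $m-\lceil N/s\rceil$.

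For $\mathbf a\in\mathcal A$, we define three flows that depend linearly on $\mathbf a$.

First, let $\mathbf f$ be the flow along $\lambda$ with divergence $a_U$ at $u_U$ and zero elsewhere. Applying the partial-sum estimate in each segment gives $\|\mathbf f\|\le s\|\mathbf a\|$.

Second, let $\mathbf f'$ be the flow along $\lambda'$ with divergence $a_U$ at $u'_U$ and zero elsewhere. The distance from $u_U$ to $u_U'$ is less than $s$. Hence each group, which has at most $s$ members, contributes a flow on at most $3s$ faces, and each face is used by at most three groups. This gives $\|\mathbf f'\|\le3s\|\mathbf a\|$.

Third, let $\mathbf z$ have divergence $B\mathbf f'-B\mathbf f$, using in each $U$ one path of F-pts between $u_U$ and $u_U'$. These paths are disjoint, so $\|\mathbf z\|\le s\|\mathbf a\|$.

Put $\mathbf y=R\mathbf f$ and $\mathbf y'=R\mathbf f'$. The flow $\mathbf f+\mathbf z-\mathbf f'$ is divergence-free, and its restriction to the C-pts is $\mathbf y-\mathbf y'$. By (4.1) and (2.3),

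$$\|\mathbf y-\mathbf y'\|_{A_c}^2\le\eta\epsilon\|\mathbf f+\mathbf z-\mathbf f'\|^2\le25\eta\epsilon s^2\|\mathbf a\|^2. \tag{4.3}$$

On the other hand, if $R\mathbf v=\mathbf y$, then $\mathbf v-\mathbf f$ is supported on F-pts. So $B\mathbf v$ sums to $a_U$ over $U$, and

$$\|\mathbf y\|_{A_c}^2\ge\min_{R\mathbf v=\mathbf y}\|B\mathbf v\|^2\ge\sum_U\frac{a_U^2}{|U|}\ge\frac{\|\mathbf a\|^2}s. \tag{4.4}$$

For $\mathbf a\ne0$, (4.3) and (4.4) imply

$$\langle\mathbf y,A_c\mathbf y'\rangle\ge\|\mathbf y\|_{A_c}\big(\|\mathbf y\|_{A_c}-\|\mathbf y-\mathbf y'\|_{A_c}\big)>0.$$

The bilinear form $(\mathbf a,\hat{\mathbf a})\mapsto\langle\mathbf y(\mathbf a),A_c\mathbf y'(\hat{\mathbf a})\rangle$ is therefore nondegenerate on $\mathcal A$. It factors through $A_c[\lambda,\lambda']$, which proves (4.2). ∎

We now sum over pairs of lines. We use the Loomis–Whitney inequality [14]: if a finite set $V\subset\mathbb Z^d$ meets $p_i$ lines in direction $i$, then $|V|^{d-1}\le p_1\cdots p_d$.

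**THEOREM 4.2.** *For $d\ge2$ and $0<\beta<1$, there are positive constants $c$ and $C$, depending only on $d$ and $\beta$, such that the following holds. Assume (2.3) and (4.1). Put $\tau=n/n_c$, and suppose that $w\ge\max\{1,w_\star\}$ satisfies*

$$\epsilon\,\eta\,w^{3d}\le c,\qquad w\le cN,\qquad w^{d-1}\le cN\tau^{d-2}. \tag{4.5}$$

*Then $\tau\le Cw$ and*

$$\operatorname{nnz}(A_c)\ge(1-\beta)\,n\,\tau^{d-2}. \tag{4.6}$$

*Proof.* Let $\delta=\beta/(4d)$, $t=\lceil2\sqrt d\,w/\delta\rceil$, and $s=\lceil t^d/\delta\rceil$. For small enough $c$, (4.5) implies the hypotheses of Lemmas 3.1 and 4.1, as well as

$$t\le\delta N,\qquad t^{d-1}\le\delta N\tau^{d-2}.$$

Take the sets $U^\circ$ from Lemma 3.1. Let $p_i(U)$ be the number of lines in direction $i$ that meet $U^\circ$, and let $p_U$ be the mean of these $d$ numbers. Write $\bar n=dN^d\ge n$.

A line that meets $m$ clusters contains at least $m-1$ C-pts, and there are $\bar n/N$ lines. Also, $|U^\circ|\le tp_U$. Together with (3.2), these facts give

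$$\frac{(1-2\delta)\bar n}{t}\le d\sum_Up_U\le n_c+\frac{\bar n}N\le n_c+\frac{\delta\bar n}t.$$

Since $\delta\le1/8$, we obtain $n_c\ge\bar n/(2t)$. This proves $\tau\le Cw$, and it also gives

$$d\sum_Up_U\le(1+2\delta)n_c. \tag{4.7}$$

By Loomis–Whitney and the arithmetic-geometric mean inequality, $|U^\circ|\le p_U^{d/(d-1)}$. Hölder's inequality then yields

$$(1-2\delta)N^d\le\Big(\sum_Up_U\Big)^{\frac{d-2}{d-1}}\Big(\sum_Up_U^2\Big)^{\frac1{d-1}}.$$

Using (4.7), we conclude that

$$d\sum_Up_U^2\ge(1-2\delta)^{2d-3}\,\bar n\,\tau^{d-2}. \tag{4.8}$$

For an ordered pair of parallel lines, let $m(\lambda,\lambda')$ be the number of sets $U^\circ$ that meet both. Then

$$\sum_{\lambda,\lambda'}m(\lambda,\lambda')=\sum_U\sum_ip_i(U)^2\ge d\sum_Up_U^2.$$

If $m(\lambda,\lambda')>0$, the two lines pass through a common box. There are at most $(\bar n/N)t^{d-1}$ such pairs. Distinct pairs correspond to disjoint blocks of $A_c$, and a block has at least as many nonzeros as its rank. Lemma 4.1 and (4.8) therefore give

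$$\begin{aligned}\operatorname{nnz}(A_c)&\ge d\sum_Up_U^2-\frac{\bar n}N\,t^{d-1}\Big(\frac Ns+1\Big)\\&\ge\big((1-2\delta)^{2d-3}-2\delta\big)\,\bar n\,\tau^{d-2}\ \ge\ (1-\beta)\,n\,\tau^{d-2}.\qquad∎\end{aligned}$$

In terms of the measure, the theorem takes the following form, which is the precise version of (1.1).

**COROLLARY 4.3.** *Assume (2.3). Suppose that a C/F splitting, an interpolation $P$, and a smoother of reach $r$ have measure at most $K$. If*

$$(Kr^{d+3})^{2d}\le c\,\min\{N,\epsilon^{-1}\}$$

*for a sufficiently small $c=c(d,\beta)$, then $\operatorname{nnz}(P^TAP)\ge(1-\beta)\,n\,(n/n_c)^{d-2}$.*

*Proof.* By (2.6) and Lemma 2.1, we may take $w^2=CKr^{d+3}$, and (4.1) holds with $\eta=K$. Since $1+3d/2\le2d$ and $\tau\ge1$, the conditions (4.5) follow. ∎

## 5. Multilevel Hierarchies

Consider levels $l=0,\dots,L$ with $n_l$ unknowns, where $A_0=A$ and $A_{l+1}=P_l^TA_lP_l$. In a *C/F hierarchy*, each $R_l$ selects a subset of the unknowns and $R_lP_l=I$. Put $\Psi_l=P_0\cdots P_{l-1}$. For $\Lambda\ge2$, we call the hierarchy *$\Lambda$-local* if the smoother $M_l$ has reach $\Lambda^{l+1}$ with respect to $\Psi_l$.

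This is the usual situation in AMG. Suppose that $P_l$ and $M_l^{-1}$ couple only unknowns within $q$ steps in the graph of $A_l$. Then the longest coupling in $A_l$ grows by a factor of at most $2q+1$ per level. For the matrix of (2.4), the hierarchy is therefore $\Lambda$-local with $\Lambda$ depending only on $q$. The same argument applies to subspace corrections with a bounded number of subspaces per unknown, each of diameter at most $q$ in that graph.

Over $l$ levels, the constants in **C1** and **C2** may grow exponentially. This limits the number of levels to which Theorem 4.2 applies, but does not weaken its conclusion.

**THEOREM 5.1.** *Assume (2.3). Consider a $\Lambda$-local C/F hierarchy with measure at most $K$ on each level, and let $\Gamma=K\Lambda^{d+3}$. Every level $1\le l\le L$ with*

$$\Gamma^{2dl}\le c\,\min\{N,\epsilon^{-1}\} \tag{5.1}$$

*satisfies $n/n_l\le C\Gamma^{l/2}$ and*

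$$\operatorname{nnz}(A_l)\ge\tfrac12\,n\,(n/n_l)^{d-2}. \tag{5.2}$$

*Proof.* Regard the unknowns of level $l$ as the C-pts of a single splitting of the finest level, with interpolation $\Psi_l$. Let $\mathbf v_j$ be the restriction of a flow $\mathbf v$ to level $j$. Condition **C2** on each level gives $\|\mathbf v_j\|_{A_j}^2\le K^j\|\mathbf v\|_A^2$. Hence $A_l$ satisfies (4.1) with $\eta=K^l$.

If $\mathbf v_l=0$, then

$$\mathbf v=\sum_{j<l}\Psi_j(I-P_jR_j)\mathbf v_j.$$

By Cauchy–Schwarz, (2.2), and Lemma 2.1,

$$|\langle\mathbf g_i,\mathbf v\rangle|\le\sum_{j<l}\|\Psi_j^T\mathbf g_i\|_{\widetilde M_j^{-1}}\,K^{(j+1)/2}\|\mathbf v\|_A\le C\,\Gamma^{l/2}N^{d/2}\|\mathbf v\|_A.$$

We may therefore take $w=C\Gamma^{l/2}$. Condition (5.1) then implies (4.5), and Theorem 4.2 applies with $\beta=1/2$. ∎

**COROLLARY 5.2.** *In the setting of Theorem 5.1, let $K$ and $\Lambda$ be fixed and let $\epsilon\le h$. Suppose that the hierarchy is full, in the sense that $n_L\le n^{3/4}$. Then, as $N\to\infty$,*

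$$\sum_l\operatorname{nnz}(A_l)=\Omega(n\log n).$$

*If, in addition, $d=3$ and $n_{l+1}\le\theta n_l$ for a fixed $\theta<1$, then*

$$\max_l\operatorname{nnz}(A_l)=\Omega(n^{1+\alpha}),\qquad\alpha=\frac{\log(1/\theta)}{18\log\Gamma}.$$

*Proof.* The largest integer satisfying (5.1) is $l_*=\lfloor\log(cN)/(2d\log\Gamma)\rfloor$. If $L\le l_*$, then Theorem 5.1 gives $n/n_L\le CN^{1/(4d)}$. For large $N$, this contradicts $n/n_L\ge n^{1/4}\ge N^{1/2}$. So $L>l_*$. Summing (5.2) over $1\le l\le l_*$ proves the first claim. Taking $l=l_*$ and using $n/n_l\ge\theta^{-l}$ proves the second. ∎

For $d=2$, the order $n\log n$ is attained in Section 6.1. For $d=3$, that example has $O(n^{4/3})$ nonzeros in total, and we do not claim that $\alpha$ is the best exponent.

**REMARK 5.1.** Suppose that relaxation acts only on F-pts, as in reduction-based AMG. The error propagation is then $I-SM_s^{-1}S^TA$, where $S$ extends by zero and $M_s$ is a smoother for $S^TAS$. Let $Q_A$ be the $A$-orthogonal projector onto $\operatorname{range}(P)$, and put $Y=S^TA(I-Q_A)S$. Assume that the two-grid method has $A$-norm at most $(1-1/K)^{1/2}$. Testing it on the errors $(I-Q_A)S\mathbf e_s$ gives $Y\le KY\widetilde M_s^{-1}Y$, that is, $\widetilde M_s\le KY$. Hence

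$$\|\mathbf e_s\|_{\widetilde M_s}^2\le K\|S\mathbf e_s+P\mathbf e_c\|_A^2\quad\text{for all }\mathbf e_s,\mathbf e_c.$$

This is the analogue of (2.2). Our proofs go through with $SM_s^{-1}S^T$ and $S\widetilde M_s^{-1}S^T$ in place of $M^{-1}$ and $\widetilde M^{-1}$. For these methods, two-grid convergence on each level can replace the assumption on the measure.

**REMARK 5.2.** For general smoothers, it cannot. Select one fine face in each coarse face of a geometric hierarchy. After scaling, geometric interpolation satisfies $RP=I$ for this splitting. With Schwarz smoothing it converges uniformly [1], and its matrices have $O(n_l)$ nonzeros. By Corollary 5.2, its measure with respect to these C-pts is unbounded. So this method cannot be certified through **C1** and **C2** until the coarse variables are redefined.

## 6. Examples

The three examples below show that the bounds are attained, and that they fail if either the coarse variables or the equation is changed. In each, $N$ is a power of two. We verify the measure on each level and count nonzeros; we do not analyze the multilevel cycle. We use the fact that $\widetilde M\le M$ when $M$ is symmetric and $M\ge A$.

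### 6.1. Nested dissection

Let $A$ be the matrix of (2.4). On level $l$, keep the faces on the walls between cubes with $2^l$ cells on a side, where $2^l\le N/2$. These are the separators of nested dissection [8]. The ratio $\tau=n/n_l$ lies between $2^l$ and $2^{l+1}$. The clusters are the cubes, and subtracting the cube means from $\mathbf x_i$ in (2.5) shows that $w_\star\le\sqrt d\,2^l$.

Use ideal interpolation, so that $A_l$ is the Schur complement and $\eta=1$. This matrix couples only faces on the boundary of a common cube. Therefore

$$\operatorname{nnz}(A_l)\le(N/2^l)^d\big(2d\,2^{l(d-1)}\big)^2\le8d\,n\,\tau^{d-2},$$

and (4.6) is sharp up to a constant factor.

For the smoother, order $A_l$ by F-pts and C-pts and take

$$M_l=\begin{bmatrix}A_{ff}&0\\A_{cf}&\|A_{cc}\|I\end{bmatrix}.$$

Since $M_l+M_l^T-A_l$ is block diagonal with leading block $A_{ff}$, condition **C1** holds with $\mu=1$. The measure is thus 1 on every level. The matrix $A_{ff}$ has one diagonal block for each cube of side $2^{l+1}$, so the hierarchy is 4-local. For $d=2$, it has $O(n\log n)$ nonzeros.

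### 6.2. Jacobi relaxation with general coarse variables

Take $k=1$ in (2.4). Let $h$ now denote the size of any of the nested meshes, and let $\mathcal V_h$ be its Raviart–Thomas space. The scaled matrix is $B^TB+h^2G$ with $\frac13I\le G\le I$. We pass from $\mathcal V_h$ to $\mathcal V_{2h}$ in two steps. The underlying splitting is of the kind used in [5, 9]; we give its divergence-free part a level of its own.

Let $\mathcal Z$ consist of the divergence-free flows with zero net flux through every coarse face. Let $\mathcal Y$ consist of the flows on faces interior to coarse cells that are orthogonal to all divergence-free flows on those faces. On each coarse cell, $B$ maps $\mathcal Y$ bijectively onto the vectors with zero sum.

Every $\mathbf v\in\mathcal V_h$ has a unique decomposition

$$\mathbf v=\mathbf v_{2h}+\mathbf z+\mathbf y\in\mathcal V_{2h}\oplus\mathcal Z\oplus\mathcal Y.$$

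Here $\mathbf v_{2h}$ has the same net coarse fluxes as $\mathbf v$, so $B\mathbf v_{2h}$ is the coarse-cell average of $B\mathbf v$. The flow $\mathbf y$ is determined by $B\mathbf y=B\mathbf v-B\mathbf v_{2h}$, which gives $\|\mathbf y\|\le C\|B\mathbf v\|$.

The space $\mathcal Z$ has a local basis. For each interior coarse face, take a fixed basis of the zero-sum vectors on its fine faces, and cancel their divergences by elements of $\mathcal Y$. For each coarse cell, add a fixed basis of the interior divergence-free flows. The coordinates of $\mathbf z$ in this basis are fixed local functionals of $\mathbf v$, so their Euclidean norm is at most $C\|\mathbf v\|$.

Now coarsen through

$$\mathcal V_h\ \supset\ \mathcal V_{2h}\oplus\mathcal Z\ \supset\ \mathcal V_{2h}.$$

In each step, $P$ is the inclusion and $R$ returns the coordinates of the components that are kept. All the matrices have at most $m$ nonzeros per row, where $m$ depends only on $d$. We use the Jacobi smoother $M=m\operatorname{diag}(A)\ge A$.

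In the first step, $(I-PR)\mathbf v=\mathbf y$, and the diagonal entries are at most 3. Hence

$$\|\mathbf y\|_M^2\le C\|B\mathbf v\|^2\le C\|\mathbf v\|_A^2.$$

In the second step, $(I-PR)\mathbf v=\mathbf z$. The diagonal entries belonging to the basis of $\mathcal Z$ are $O(h^2)$, so

$$\|\mathbf z\|_M^2\le Ch^2\|\mathbf v\|^2\le C\|\mathbf v\|_A^2.$$

Each step removes a fixed fraction of the unknowns. The hierarchy therefore has a bounded measure on every level and $O(n)$ nonzeros. Note that the entire null-space of $B$ is carried to the intermediate level. For this problem, general coarse variables alone give a bounded measure at linear complexity, while general local smoothers alone do not.

### 6.3. C/F splitting for H(curl) in three dimensions

Consider $(\nabla\times\chi,\nabla\times\theta)+(\chi,\theta)$ on the unit cube, with lowest-order Nédélec elements on the uniform mesh and zero tangential trace. We construct a local C/F hierarchy with bounded measure and $O(n)$ nonzeros. In this subsection, $n$ is the number of interior edges and $\|\cdot\|$ is the $L_2$ norm.

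For $H=2^lh\le1/2$, let $\mathcal N_H$ be the Nédélec space on the mesh of size $H$, and call the interior edges of that mesh *$H$-wires*. The unknowns of level $l$ are the fine edges on the $H$-wires. We split the values on a wire into a mean and a gradient, as Toselli does on subdomain edges [18].

Let $E$ be a wire parallel to the $x_1$-axis. Let $b_E(x_1)$ be continuous, linear on the fine edges, and zero outside the interior of $E$. Let $\phi_E(x_2,x_3)$ be the bilinear hat function of the $H$-mesh that equals 1 on $E$. Define

$$\mathbf z_E=\nabla(b_E\phi_E),$$

and similarly in the other two directions. The tangential component of $\mathbf z_E$ is $b_E'$ on $E$ and zero on all other wires. Let $\mathcal W_l$ be the space of fields

$$\mathbf v=\mathbf v_H+\sum_E\mathbf z_E,\qquad\mathbf v_H\in\mathcal N_H.$$

These fields correspond bijectively to their values on the wires, since the wire means determine $\mathbf v_H$ and the remainders determine $b_E'$. Moreover, $\mathcal W_{l+1}\subset\mathcal W_l$. Indeed, a function $b_E$ on a $2H$-wire is a multiple of an $H$-hat plus two such functions on $H$-wires, and a $2H$-hat is a combination of $H$-hats. The inclusions thus define a C/F hierarchy, with $\mathcal W_0=\mathcal N_h$.

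We claim that, uniformly in $h$ and $H$,

$$\|\mathbf v\|^2\simeq\|\mathbf v_H\|^2+\sum_E\|\mathbf z_E\|^2\simeq H^2\sum_E\int_E(\mathbf v\cdot\mathbf t)^2, \tag{6.1}$$

where $\mathbf t$ is the unit tangent. On an $H$-cube, the first component of $\mathbf v$ is a function independent of $x_1$ plus $\sum b_E'\phi_E$, summed over the wires parallel to the $x_1$-axis. These two terms are orthogonal. Treating all three components in this way gives $H^2\sum_E\int_E(b_E')^2\le C\|\mathbf v\|^2$. By the Poincaré inequality on $E$, $\|\mathbf z_E\|^2\simeq H^2\int_E(b_E')^2$. The first equivalence in (6.1) follows from the bounded overlap of the supports. The second follows by scaling, because $b_E'$ has mean zero.

To verify **C2**, note that $PR$ retains the values on the $2H$-wires. By (6.1), it is bounded in $L_2$. It also preserves the circulation around each $2H$-face. So each face flux of $\nabla\times PR\mathbf v$ is a sum of four face fluxes of $\nabla\times\mathbf v=\nabla\times\mathbf v_H$, and the curl is bounded as well.

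For the smoother, use additive Schwarz with two kinds of blocks. Each $H$-wire is one block. Each interior $2H$-face $\Phi$ gives a block consisting of the $H$-wires interior to the union of the two adjacent $2H$-cubes. At most $12+6$ block spaces overlap on any $H$-cube. With damping factor $1/18$, we have $M\ge A$. By the additive Schwarz identity [19, Lemma 2.5], $\|\mathbf v\|_M^2$ is 18 times the minimum of $\sum_j\|\mathbf v_j\|_A^2$ over all decompositions of $\mathbf v$ into the block spaces.

To verify **C1**, let $\mathbf v$ vanish on the $2H$-wires. Assign each $\mathbf z_E$ to its own wire. By (6.1), the total energy of these terms is at most $C\|\mathbf v\|^2$, and $\|\mathbf v_H\|_A\le C\|\mathbf v\|_A$. It remains to decompose $\mathbf v_H$.

Four $H$-wires in $\Phi$ meet at its center. Let $a_1,\dots,a_4$ be the outward integrals of $\mathbf v_H$ along them, and let $\psi$ be the trilinear $H$-hat at the center. Define $\mathbf v_\Phi$ as $-a_1\nabla\psi$ plus the field in $\mathcal N_H$ with integrals $a_j-a_1$ on these four wires and zero on the others. Consecutive differences of the $a_j$ are the circulations of $\mathbf v_H$ around the four squares of $\Phi$. Scaling therefore gives

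$$\sum_\Phi\|\mathbf v_\Phi\|^2\le C\|\mathbf v_H\|^2,\qquad\sum_\Phi\|\nabla\times\mathbf v_\Phi\|^2\le C\|\nabla\times\mathbf v_H\|^2.$$

The field $\mathbf v_H-\sum_\Phi\mathbf v_\Phi$ has zero tangential trace on every $2H$-face. It is thus an $A$-orthogonal sum of fields supported in single $2H$-cubes, each of which belongs to a block space. Every block receives a bounded number of terms, and **C1** follows.

Finally, each $H$-cube involves at most $12\cdot2^l$ unknowns. Hence $A_l$, $P_l$, and $M_l^{-1}$ have $O\big((N/2^l)^34^l\big)=O(n/2^l)$ nonzeros, and the total is $O(n)$. The stencils grow here just as they do in Section 6.1, but wires in three dimensions contain few enough unknowns for the sum to remain linear.
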